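# Learning Decision Lists of Halfspaces under Every Log-Concave Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of decision lists whose tests are halfspaces, when the examples come from an unknown log-concave distribution on $\mathbb R^d$. If the list has $k$ rules, grouped into $r$ blocks of equal labels, we learn it to error $\varepsilon$ in time $\exp(\mathrm{poly}(r,\log(dk/\varepsilon)))$. This is quasi-polynomial whenever $r$ is polylogarithmic. A statistical query lower bound of $d^{\Omega(r)}$ indicates that such a restriction on $r$ is necessary. Earlier bounds were exponential in a power of $d$, $k$ or $1/\varepsilon$, even for Gaussian examples. The same algorithm reliably learns unions of $k$ halfspaces in quasi-polynomial time under arbitrary one-sided label noise. Both results follow from a theorem about arbitrary labels: one can generate a short list of linear scores which, with randomized thresholds, reproduce the false positive and true positive rates of any given halfspace up to a small *relative* error.

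**Keywords:** decision lists, halfspaces, log-concave distributions, one-sided label noise, reliable learning, cumulants

## 1 Introduction

Our subject is the efficient learning of ordered rule sets in which each rule is a linear test. We assume no margin, no low-dimensional structure, and nothing about the distribution of the features beyond log-concavity.

Formally, a **linear decision list** of length $k$ is a sequence of rules $(H_1,c_1),\dots,(H_k,c_k)$. Each $H_i\subseteq\mathbb R^d$ is an affine halfspace, each $c_i\in\{\pm1\}$ is a label, and $H_k=\mathbb R^d$. A point receives the label of the first rule whose halfspace contains it. A **block** is a maximal run of consecutive rules with the same label. Lists with two blocks are the intersections and unions of halfspaces. Lists with $r$ blocks are nested differences of $r-1$ polyhedra, and their complements.

The natural way to learn such a list is to find a halfspace on which the label is nearly constant, remove it, and repeat. We call this **peeling**. The difficulty is to find the halfspace. The best one may contain only a $(\varepsilon/k)^{\Theta(r)}$ fraction of the data, and it need not be perfectly pure. An agnostic learner with additive error would need accuracy on this tiny scale, at a cost exponential in the inverse accuracy.

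We therefore work with relative error. Let $w$ be the normal of the unknown halfspace and let $v$ be a guess. We call $v\cdot x$ the **score** and $(w-v)\cdot x$ the **residual**. There are two cases.

* The residual behaves like Gaussian noise independent of the score and the label. Then a random threshold on the score has nearly the same error rates as the unknown halfspace, however far $v$ is from $w$.
* It does not. Then moments reveal a direction in which to move $v$ towards $w$.

Our main result (Theorem 7) is that peeling, carried out in this way, learns lists with $k$ rules and $r$ blocks in time $\exp(\mathrm{poly}(r,\log(dk/\varepsilon)))$ under every log-concave distribution. The hypothesis is itself a linear decision list. Theorem 8 gives the corresponding result for one-sided label noise.

## 2 Background

Decision lists and the peeling algorithm are due to Rivest (1987). Marchand and Golea (1993) studied lists of halfspaces. They noted that the greedy step is NP-hard, and tested a heuristic for it under the uniform distribution. Helmbold, Sloan and Warmuth (1990) studied nested differences of intersection-closed classes.

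### 2.1 One-Sided Noise

The first rule of a list is a halfspace seen through one-sided, feature-dependent noise: the label is constant inside it and may be complicated outside. This is the setting of **reliable learning** (Kalai, Kanade and Mansour, 2012). A reliable learner must have false positive probability at most $\varepsilon$. Its false negative probability must be within $\varepsilon$ of the best concept that has no false positives.

Later rules are harder to find, because remnants of earlier blocks contaminate them. If each block cost a fixed power in the accuracy, the running time would be doubly exponential in $r$. With relative error, each block costs only a factor $O(k/\varepsilon)$.

### 2.2 Existing work

For Gaussian examples, the boundary of a list with $r$ blocks has surface area $O(r\sqrt{\log k})$. Polynomial regression therefore learns it in time $d^{\tilde O(r^2\log k/\varepsilon^2)}$ (Klivans, O'Donnell and Servedio, 2008; Pesenti, Slot and Wiedmer, 2026).

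For log-concave examples, Vempala (2010) treats intersections of halfspaces, at a cost exponential in their number. Kane, Klivans and Meka (2013) and Diakonikolas, Kane and Ma (2026) treat arbitrary functions of a constant number of halfspaces, with adversarial labels. Without distributional assumptions, Alman, Patel and Servedio (2026) obtain time $2^{\sqrt d(\log d)^{O(k)}}$. None of these bounds is quasi-polynomial jointly in $d$, $k$ and $1/\varepsilon$.

Diakonikolas, Ren and Zarifis (2024) reliably learn one Gaussian halfspace of bias $\alpha\ge\varepsilon$ in time
$$d^{O(\log(1/\alpha))}\min\{2^{\log(1/\varepsilon)^{O(\log(1/\alpha))}},\,2^{\mathrm{poly}(1/\varepsilon)}\}.$$
They also prove a statistical query lower bound of $d^{\Omega(\log(1/\alpha))}$ for $\varepsilon<\alpha/2$. Diakonikolas, Iakovidis, Kane and Ma (2026) extend reliable learning to multi-index models, including unions of $k$ halfspaces. Their bound for unions has the form $d^m\exp((2m)^{O(m)})$, with $m$ at least logarithmic in $k/\varepsilon$.

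### 2.3 Borrowed Techniques

Several parts of our proof have precedents.

* A random walk guided by moment tensors on thin slices appears in Diakonikolas, Kane, Kontonis, Tzamos and Zarifis (2022). The same authors (2021) average a halfspace over an uninformative direction. Both arguments are Gaussian and give additive error.
* Iterating the Poincaré inequality on polynomials with centered derivatives is used, for example, by Liu and Li (2022).
* Contracting a tensor with random Gaussian vectors is a standard rounding method (Barak, Kelner and Steurer, 2015; Ma, Shi and Steurer, 2016).
* Lemma 1 is a Cramér-type estimate in the spirit of Saulis and Statulevičius (1991).

We prove the versions that we need.

## 3 Theoretical Results and Intuition

We first treat the two cases for the residual, then combine them into a theorem on scores, and finally apply that theorem to peeling. All proofs are in Appendix A.

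### 3.1 Preliminaries

We count arithmetic operations on real numbers and allow Gaussian sampling. Halfspaces have the form $\{w\cdot x>t\}$, and include $\emptyset$ and $\mathbb R^d$. Constants in $O(\cdot)$ are absolute.

Let $D$ be the log-concave law of $x$. By passing to its affine hull, we may assume that it has a density. Our concept classes are affine invariant. After estimating the mean and covariance from $\mathrm{poly}(d)$ examples, we may therefore assume, with probability $99/100$, that $D$ is **normalized**:
$$|\mathbb E x|\le1,\qquad I\preceq \mathrm{Cov}(x)\preceq 2I .$$
We assume this from now on. The upper bounds use three published facts, in addition to uniform convergence for halfspaces.

* **(F1)** For every polynomial $g$, $\mathrm{Var}_D(g)\le\psi^2\,\mathbb E_D|\nabla g|^2$, where $\psi=O(\sqrt{\log 2d})$ (Klartag, 2023).
* **(F2)** For every unit vector $w$, the density of $w\cdot x$ is at most $1$ (Lovász and Vempala, 2007, Lemma 5.5).
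* **(F3)** Let $T_i$ be $d_1\times d_2$ matrices such that $\sum T_iT_i^\top$ and $\sum T_i^\top T_i$ have operator norm at most $1$. For independent standard normal $g_i$, we have $\Pr(\|\sum g_iT_i\|_{\rm op}\ge t)\le(d_1+d_2)e^{-t^2/2}$ (Tropp, 2012, Theorem 1.5).

Fix an integer $\Lambda\ge\max\{\psi,\log 2d\}$ that exceeds a sufficiently large absolute constant, and set
$$h=\Lambda^{-4},\qquad n=900\Lambda^{10},\qquad \omega=\frac1{2n}.$$
Let $G$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. The Hermite polynomials are defined by $e^{zs-z^2/2}=\sum_j \mathrm{He}_j(s)z^j/j!$. A real random variable $s$ is **nearly normal** if
$$|\mathbb E\,\mathrm{He}_j(s)|\le j!\,\omega^j\qquad(1\le j\le n).$$

For a unit vector $u$, let $m_u$ and $\sigma_u\ge1$ be the mean and standard deviation of $u\cdot x$ under $D$. Put $s_u(x)=(u\cdot x-m_u)/\sigma_u$. A probability measure $\nu$ is **dense** if $d\nu/dD\le e^{7\Lambda}$.

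For a tensor $T$, we write $|T|$ for its Frobenius norm. A **flattening** of $T$ is the matrix obtained by splitting its modes into two nonempty groups. We write $\|T\|$ for the largest operator norm of a flattening. If $T$ has order $m\ge2$ and $u$ is a unit vector, then
$$|\langle T,u^{\otimes m}\rangle|\le\|T\|\le|T|.$$
Finally, let $M(\lambda)=\mathbb E_D e^{\lambda\cdot x}$, and define symmetric tensors $A_j(x)$ and $K_j$ by the power series
$$\frac{e^{\lambda\cdot x}}{M(\lambda)}=\sum_{j\ge0}\langle A_j(x),\lambda^{\otimes j}\rangle,\qquad \log M(\lambda)=\sum_{j\ge1}\langle K_j,\lambda^{\otimes j}\rangle .$$
These are the Appell polynomials and the cumulants of $D$, divided by $j!$.

### 3.2 Main Results

We begin with the first case. A nearly normal variable has Gaussian tail probabilities, with small relative error, down to exponentially small values.

**Lemma 1.** *If $s$ is nearly normal and $|z-z'|\le h$, then*
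$$|\Pr(s>z')-\bar\Phi(z)|\le \bar\Phi(|z|)/\Lambda+e^{-\Lambda}.$$

For the second case, suppose that $s_u$ is not nearly normal under a dense measure $\nu$. Then either $\nu$ differs from $D$ along $u$, or $D$ is itself non-Gaussian along $u$. The former is recorded by $\mathbb E_\nu A_j$, and the latter by $K_j$. Neither kind of tensor can be large.

**Lemma 2.** *If $\nu$ is dense, then $|\mathbb E_\nu A_j|\le\Lambda^{3j}$ for all $j\ge1$. Also $\|K_j\|\le\Lambda^{3j}$ for all $j\ge2$.*

A tensor of small norm reveals something about every direction in which it is not too small.

**Lemma 3.** *Let $m\ge3$, $B\ge1$ and $\Gamma=2\sqrt{m\log 2d}$. There is a randomized algorithm that takes a nonzero tensor $T$ of order $m$, runs in time $(2d)^{O(m)}$, and returns a unit vector $e$. For every unit vector $u$ with $|\langle T,u^{\otimes m}\rangle|\ge B^{-m}\|T\|$,*
$$\Pr\Big(e\cdot u\ge \frac1{16\Gamma B^3}\Big)\ge\exp\big(-(B\Gamma)^{O(1)}\big).$$

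**Proposition 4.** *There are a known number $\rho=\Lambda^{-O(1)}$ and an algorithm that, given samples from $D$ and from a dense $\nu$, returns a unit vector $e$ in time $\exp(\Lambda^{O(1)})$. For every unit vector $u$ such that $s_u$ is not nearly normal under $\nu$,*
$$\Pr(e\cdot u\ge\rho)\ge\exp(-\Lambda^{O(1)}).$$

This explains why general log-concave distributions cause little extra trouble. A sharp edge or an exponential tail in the residual direction is itself a clue to that direction. The search can stall only when the residual looks Gaussian, and then Lemma 1 applies.

In the next theorem, $y\in\{-1,0,1\}$ may depend on $x$ in any way. For $c=\pm1$ we write $\mu_c(S)=\Pr(x\in S,\ y=c)$. The label $0$ marks examples that are to be ignored.

**Theorem 5.** *Let $\gamma,\xi\in(0,1/2]$. For some $Q=\exp\big((\log(2d/\xi)/\gamma)^{O(1)}\big)$, there is a randomized algorithm that uses at most $Q$ examples and operations and returns $v\in\mathbb R^d$ with the following property. For each fixed halfspace $H$, with probability at least $1/Q$ there is a random threshold $b$ such that, for both $c=\pm1$,*
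$$\big|\mathbb E_b\,\mu_c(v\cdot x>b)-\mu_c(H)\big|\le\gamma\min\{\mu_c(H),\mu_c(\mathbb R^d\setminus H)\}+\xi. \tag{1}$$

Independent repetitions give a list of scores that contains such a $v$ with high probability. The important point is that $\xi$ enters the exponent only through $\log(1/\xi)$.

We now take $y\in\{\pm1\}$. Fix $\varepsilon,\zeta\in(0,1/2]$ and a nonempty set of allowed labels $\mathcal Y\subseteq\{\pm1\}$. A rule $(H,c)$ with $c\in\mathcal Y$ is a **witness** for a region $R$ if, for some $\tau\ge\zeta$,
$$\Pr(x\in H\cap R,\ y=c)\ge 8\tau/\varepsilon\qquad\text{and}\qquad\Pr(x\in H\cap R,\ y=-c)\le\tau .$$

**Proposition 6.** *In time $\exp(\log^{O(1)}(2d/(\varepsilon\zeta)))$ one can compute a sequence of at most $1/\zeta$ rules, with labels in $\mathcal Y$, such that the following hold with probability at least $19/20$.*

1. *The probability that $x$ is covered by some rule, and that the first such rule disagrees with $y$, is at most $\varepsilon$.*
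2. *The uncovered region has no witness.*

If the labels come from a decision list, every region of appreciable mass has a witness. This gives the main theorem, which also allows a small amount of adversarial label noise.

**Theorem 7.** *Let $k,r\ge1$ and $\varepsilon\in(0,1/2]$ be given, and let $x$ have any log-concave distribution on $\mathbb R^d$. Suppose that some linear decision list $f$, with at most $k$ rules and at most $r$ blocks, satisfies*
$$\Pr(f(x)\ne y)\le(\varepsilon/(20k))^{r+1}.$$
*There is an algorithm that uses*
$$\exp\Big(\big(r\log(2dk/\varepsilon)\big)^{O(1)}\Big)$$
*examples and operations and returns a linear decision list $\hat f$ of length at most $(20k/\varepsilon)^{r+1}+1$. With probability at least $9/10$, it satisfies $\Pr(\hat f(x)\ne y)\le\varepsilon$.*

Allowing only positive rules gives a reliable learner.

**Theorem 8.** *Let $k\ge1$ and $\varepsilon\in(0,1/2]$ be given. Let $x$ be log-concave and let $y\in\{\pm1\}$ be arbitrary. In time $\exp(\log^{O(1)}(2dk/\varepsilon))$ one can find a union $\hat U$ of at most $8k/\varepsilon^2$ halfspaces such that, with probability at least $9/10$,*
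$$\Pr(x\in\hat U,\ y=-1)\le\varepsilon\qquad\text{and}\qquad\Pr(x\in U\setminus\hat U)\le\varepsilon$$
*for every union $U$ of $k$ halfspaces with $\Pr(x\in U,\ y=-1)=0$.*

In particular, the false negative probability of $\hat U$ exceeds that of $U$ by at most $\varepsilon$. By the lower bound of Diakonikolas, Ren and Zarifis (2024), statistical query algorithms need quasi-polynomial complexity here, even for $k=1$ and Gaussian $x$.

### 3.3 The Number of Blocks

For statistical query algorithms, the exponent in Theorem 7 must grow at least linearly with $r$. This follows from a known moment-matching construction (see Diakonikolas, Kane and Zarifis, 2020), which we include for comparison.

**Proposition 9.** *Let $d$ be large and $2\le r\le d^{1/3}$. Any statistical query algorithm that learns noiseless linear decision lists of length $r$ under $N(0,I_d)$ to error $1/4$ needs either $d^{\Omega(r)}$ queries or tolerance $d^{-\Omega(r)}$.*

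## 4 Conclusion and Summary

Under log-concave distributions, the cost of learning a linear decision list is governed by how often its labels alternate. Its length and the inverse accuracy enter the exponent only through their logarithms. For lists of polynomial length, polylogarithmically many blocks can be learned in quasi-polynomial time, and statistical query algorithms cannot handle more in such time.

The polynomial in our exponent has large degree, which we have not tried to reduce, and the hypothesis may be much longer than the target. We do not know whether polynomial time is possible in the noiseless case for fixed $r\ge2$.

## Appendix A. Proofs

### Proof of Lemma 1

Put $\eta_j=\mathbb E\,\mathrm{He}_j(s)/j!$, so that $\eta_0=1$ and $|\eta_j|\le\omega^j$ for $j\le n$. We compare the law of $s$ with the signed density
$$p(t)=\varphi(t)\sum_{j<n}\eta_j\mathrm{He}_j(t),$$
which has integral $1$. We use the identity $\mathrm{He}_j(t)=\mathbb E(t+iG)^j$ and the bound $\|G\|_{L^j}\le\sqrt j$.

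**Step 1: $p$ is close to $\varphi$.** For $|t|\le\sqrt n$,
$$|p(t)/\varphi(t)-1|\le\sum_{j\ge1}(2\omega\sqrt n)^j\le 2/\sqrt n\le\Lambda^{-5}.$$
By orthogonality, $\int(p/\varphi-1)^2\varphi=\sum_{1\le j<n}\eta_j^2\,j!\le1$. Hence $\int|p|\le2$, and Cauchy–Schwarz gives $\int_{|t|>\sqrt n}|p-\varphi|\le2e^{-n/4}$.

For any $F:\mathbb R\to[0,1]$, apply these bounds to both $F$ and $1-F$ to get
$$\Big|\int Fp-\mathbb EF(G)\Big|\le\Lambda^{-5}\min\{\mathbb EF(G),1-\mathbb EF(G)\}+2e^{-n/4}. \tag{2}$$

**Step 2: after smoothing, the law of $s$ is close to $p$.** Every polynomial $P$ satisfies $P=\sum_j \mathbb E[P^{(j)}(G)]\,\mathrm{He}_j/j!$. Taking $P(t)=t^n$ gives
$$\mathbb Es^n\le n^{n/2}\sum_{j\ge0}(n\omega)^j=2n^{n/2}.$$
Since $n$ is even, $\|s\|_{L^n}\le2\sqrt n$.

Let $\chi(\lambda)=\mathbb Ee^{i\lambda s}$. The Fourier transform of $p$ is $\chi_0(\lambda)=e^{-\lambda^2/2}\sum_{j<n}\eta_j(i\lambda)^j$. The $n$th derivative of $\lambda\mapsto e^{i\lambda s+\lambda^2/2}$ has modulus $|\mathrm{He}_n(s-i\lambda)|e^{\lambda^2/2}$. For $|\lambda|\le\sqrt n$, Minkowski's inequality gives $\mathbb E|\mathrm{He}_n(s-i\lambda)|\le(4\sqrt n)^n$.

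By Taylor's theorem, for $|\lambda|\le\Lambda^5=\sqrt n/30$,
$$|\chi(\lambda)-\chi_0(\lambda)|\le\frac{(4\sqrt n|\lambda|)^n}{n!}\le e^{-n}\big(|\lambda|/\Lambda^5\big)^n .$$
For all other $\lambda$, the difference is at most $3$.

Now let $F(t)=\Phi((t-a)/h)$ for any real $a$. Then $\mathbb EF(s)$ and $\int Fp$ are the masses of $(a,\infty)$ after convolving the two measures with $N(0,h^2)$. Fourier inversion, together with $h\Lambda^5=\Lambda$, gives
$$\Big|\mathbb EF(s)-\int Fp\Big|\le\frac1{2\pi}\int\frac{|\chi(\lambda)-\chi_0(\lambda)|}{|\lambda|}\,e^{-h^2\lambda^2/2}\,d\lambda\le e^{-n}+e^{-\Lambda^2/2}. \tag{3}$$

**Step 3: removing the smoothing.** Let $F_\pm(t)=\Phi((t-z'\mp\Lambda h)/h)$. Then
$$F_+(t)-e^{-\Lambda^2/2}\le\mathbf 1\{t>z'\}\le F_-(t)+e^{-\Lambda^2/2},$$
and $\mathbb EF_\pm(G)=\bar\Phi(z_\pm)$ with $z_\pm=(z'\pm\Lambda h)/\sqrt{1+h^2}$. We claim that
$$|\bar\Phi(z_\pm)-\bar\Phi(z)|\le12\Lambda^{-2}\,\bar\Phi(|z|)+e^{-\Lambda^2/8}. \tag{4}$$

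If $|z|>\Lambda$, then $z_\pm$ has the sign of $z$ and $|z_\pm|\ge\Lambda/2$, so the second term suffices. If $|z|\le\Lambda$, then $|z_\pm-z|\le3\Lambda h$. Between these two points, the Mills ratio bound gives
$$\varphi\le2\varphi(z)\le2(1+|z|)\bar\Phi(|z|)\le4\Lambda\bar\Phi(|z|).$$
This proves (4).

Finally, $\bar\Phi(|z_\pm|)\le\bar\Phi(|z|)+|\bar\Phi(z_\pm)-\bar\Phi(z)|$. Combining (2), (3) and (4), the error in the lemma is $O(\Lambda^{-2})\bar\Phi(|z|)+O(e^{-\Lambda^2/8})$. This is within the stated bound for large $\Lambda$. ∎

### Proof of Lemma 2

Let $F$ be a vector-valued polynomial with $\mathbb E_DF=0$, and write $\|F\|_p$ for the $L^p(D)$ norm of $|F|$. Applying (F1) to each coordinate gives $\|F\|_2\le\psi\|\nabla F\|_2$.

For a power of two $p\ge4$, apply (F1) to $|F|^{p/2}$ and use Hölder's inequality:
$$\|F\|_p^p\le\|F\|_{p/2}^p+\tfrac14\psi^2p^2\,\|F\|_p^{p-2}\,\|\nabla F\|_p^2 .$$
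Thus $\|F\|_p^2\le\|F\|_{p/2}^2+\frac14\psi^2p^2\|\nabla F\|_p^2$. Iterating, for every power of two $p\ge2$,
$$\|F\|_p\le p\psi\|\nabla F\|_p . \tag{5}$$

The generating function shows that $A_0=1$ and $\mathbb E_DA_j=0$ for $j\ge1$. It also shows that, for symmetric $U$, the $i$th derivative of $\langle A_j(x),U\rangle$ is the contraction of $U$ with $A_{j-i}(x)$. So the derivatives of order less than $j$ have mean zero, and the $j$th derivative is $U$. Applying (5) $j$ times gives
$$\|\langle A_j,U\rangle\|_p\le(p\psi)^j|U| . \tag{6}$$
By symmetrization, (6) holds for every tensor $U$.

For the first claim, choose a power of two $p\in[7\Lambda,14\Lambda]$. If $|U|=1$, then
$$\langle\mathbb E_\nu A_j,U\rangle\le e^{7\Lambda/p}(p\psi)^j\le e(14\Lambda^2)^j\le\Lambda^{3j}.$$

For the second claim, let $C_{a,b}=\mathbb E_D[A_a\otimes A_b]$, viewed as a $d^a\times d^b$ matrix. By (6) with $p=2$ and Cauchy–Schwarz, its operator norm is at most $(2\psi)^{a+b}$. Multiply two generating functions, take the expectation, and then take the logarithm:
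$$\log\frac{M(\lambda+\lambda')}{M(\lambda)M(\lambda')}=\log\Big(1+\sum_{a,b\ge1}\langle C_{a,b},\lambda^{\otimes a}\otimes\lambda'^{\otimes b}\rangle\Big).$$

Compare the terms of bidegree $(a,b)$, where $a,b\ge1$ and $a+b=j$. On the left, the coefficient is $\binom ja K_j$. On the right, it is the symmetrization, within each of the two groups of modes, of
$$\sum_{\ell\ge1}\frac{(-1)^{\ell-1}}{\ell}\ \sum_{\substack{a_1+\dots+a_\ell=a\\ b_1+\dots+b_\ell=b}}C_{a_1,b_1}\otimes\dots\otimes C_{a_\ell,b_\ell},$$
where all $a_i,b_i\ge1$. There are at most $2^j$ terms, each of operator norm at most $(2\psi)^j$. Symmetrization does not increase the operator norm. Since $K_j$ is symmetric, this bounds every flattening, and $\|K_j\|\le(4\psi)^j\le\Lambda^{3j}$. ∎

### Proof of Lemma 3

For a tensor $S$, write $S(z)$ for its contraction with the vector $z$ in the first mode.

**The algorithm.**

1. Choose $\ell$ uniformly from $\{0,\dots,m-3\}$. Contract $T$ with $\ell$ independent standard Gaussian vectors, and call the result $S$.
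2. Draw another standard Gaussian vector $Y$, and choose a flattening of $S(Y)$ uniformly at random.
3. For this flattening, use power iteration to find unit vectors $\mathbf p,\mathbf q$ with $\mathbf p^\top S(Y)\mathbf q\ge\frac12\|S(Y)\|_{\rm op}$.
4. Define $e_0$ by $e_0\cdot z=\mathbf p^\top S(z)\mathbf q$ for all $z$. Return $e_0/|e_0|$, or any unit vector if $e_0=0$.

**Two observations.** First, let $S$ have order between $3$ and $m$, and let $g\sim N(0,I)$. Then
$$\Pr\big(\|S(g)\|\le\Gamma\|S\|\big)\ge3/4. \tag{7}$$
Indeed, a flattening of $S(g)$ has the form $\sum g_iS_i$. Both $\sum S_iS_i^\top$ and $\sum S_i^\top S_i$ are Gram matrices of flattenings of $S$. By (F3) and a union bound, the failure probability is at most $2^m\cdot2d^me^{-\Gamma^2/2}\le1/4$.

Second, an event of probability at least $1/4$ under $N(au,I)$ has probability at least $e^{-a^2}/16$ under $N(0,I)$. This follows from Cauchy–Schwarz, because the likelihood ratio has second moment $e^{a^2}$.

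Set $a=4\Gamma B^3$. For a nonzero $S$ of order $j\ge2$, call $|\langle S,u^{\otimes j}\rangle|/\|S\|$ its *ratio*. The ratio is always at most $1$. When $j\ge3$, call $S$ *light* if $\|S(u)\|\le\|S\|/a$, and *heavy* otherwise.

**Light tensors.** Let $S$ be light, with positive ratio, and let $Y=au+g$. By (7), we have $\|S(Y)\|\le2\Gamma\|S\|$ with probability at least $3/4$. By the symmetry of $g$,
$$|\langle S(Y),u^{\otimes(j-1)}\rangle|\ge a|\langle S,u^{\otimes j}\rangle|$$
with probability at least $1/2$. Both hold with probability at least $1/4$. By the second observation, contraction with a *standard* Gaussian vector multiplies the ratio by at least $2B^3$ with probability at least $e^{-a^2}/16$.

Starting from $T$, this cannot happen $m-2$ times in a row, since $B^{-m}(2B^3)^{m-2}>1$. So with probability at least $(e^{-a^2}/16)^{m-3}$, the sequence of contractions contains a heavy tensor of order at least $3$. The independent index $\ell$ selects the first such tensor with probability at least $1/m$.

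**Heavy tensors.** Let $S$ be heavy, and scale it so that $\|S\|=1$. With probability at least $2^{-m}$, the chosen flattening has $\|S(u)\|_{\rm op}>1/a$.

Suppose that $Y=8a\Gamma u+g$ with $\|S(g)\|\le\Gamma$. By the two observations, a standard Gaussian vector has this form with probability at least $e^{-(8a\Gamma)^2}/16$. Then $\|S(Y)\|_{\rm op}\ge7\Gamma$, and so
$$8a\Gamma\,(e_0\cdot u)=\mathbf p^\top S(Y)\mathbf q-\mathbf p^\top S(g)\mathbf q\ge\tfrac52\Gamma .$$
The flattening that separates the first mode of $S$ from the others shows that $|e_0|\le1$. Hence $e\cdot u\ge1/(4a)$. Multiplying the probabilities, and using $m\le\Gamma^2$, completes the proof. ∎

### Proof of Proposition 4

Put $N_j=\mathbb E_\nu A_j$, and let
$$\alpha_j=\sigma_u^{-j}\langle N_j,u^{\otimes j}\rangle,\qquad \kappa_j=\sigma_u^{-j}\langle K_j,u^{\otimes j}\rangle.$$
Substituting $\lambda=zu/\sigma_u$ in the generating functions gives
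$$\sum_{j\ge0}\frac{\mathbb E_\nu\mathrm{He}_j(s_u)}{j!}z^j=\Big(1+\sum_{j\ge1}\alpha_jz^j\Big)\exp\Big(\sum_{j\ge3}\kappa_jz^j\Big).$$

Let $\beta=\omega/6$. Suppose that $|\alpha_j|\le\beta^j$ for $1\le j\le n$ and $|\kappa_j|\le\beta^j$ for $3\le j\le n$. Up to degree $n$, the coefficients on the right are then bounded in absolute value by those of
$$(1-\beta z)^{-1}\exp\Big(\sum_{j\ge3}(\beta z)^j\Big).$$
This series has nonnegative coefficients and equals $2e^{1/4}<3$ at $z=1/(2\beta)$. So for $j\ge1$, its $j$th coefficient is at most $3(2\beta)^j\le\omega^j$. This would make $s_u$ nearly normal under $\nu$, contrary to assumption.

Thus one of the assumed bounds fails. Consider the tensors $N_j^{\otimes3}$ for $1\le j\le n$ and $K_j$ for $3\le j\le n$. By Lemma 2 and $\sigma_u\ge1$, one of them, say $T$ of order $m\in[3,3n]$, satisfies
$$|\langle T,u^{\otimes m}\rangle|\ge\beta^m,\qquad\|T\|\le\Lambda^{3m}.$$

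The algorithm picks one of these at most $2n$ tensors at random and estimates it from empirical moments. The estimation is affordable for three reasons.

* The tensor has at most $d^{3n}=\exp(\Lambda^{O(1)})$ entries.
* By the expansions of $1/M$ and $\log M$, each entry is a polynomial of degree at most $3n$ in the moments of $D$ and $\nu$ of order at most $n$. Its coefficients have absolute sum at most $\exp(\Lambda^{O(1)})$.
* By (5), Hölder's inequality and density, every monomial in $x$ of degree at most $n$ has second moment at most $\exp(\Lambda^{O(1)})$ under both measures.

By Chebyshev's inequality, $\exp(\Lambda^{O(1)})$ samples therefore give an estimate $\hat T$ with $|\hat T-T|\le\beta^m/2$, with probability at least $1/2$.

On this event, $\hat T$ and $u$ satisfy the hypothesis of Lemma 3 with $B=2\Lambda^3/\beta=\Lambda^{O(1)}$. Apply that lemma, and let $\rho$ be its correlation bound for $m=3n$. ∎

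### Proof of Theorem 5

Take $\Lambda=\lceil C\log(2d/\xi)/\gamma\rceil$ for a large constant $C$. If $H$ is $\emptyset$ or $\mathbb R^d$, any $v$ works with $b=\pm\infty$. Otherwise write $H=\{w\cdot x>t\}$ with $|w|=1$. Call $v$ *good* if (1) holds for some random threshold $b$.

**The algorithm.** Start at $v=0$ and repeat the following steps $N=\lceil16\Lambda/\rho^2\rceil$ times, with fresh examples each time.

1. Choose $\hat\theta$ uniformly from $\{2^{-i}:0\le i\le7\Lambda\}$, and $c$ uniformly from $\{\pm1\}$.
2. Among the intervals $[i\hat\theta h,(i+1)\hat\theta h)$, $i\in\mathbb Z$, that meet $[-e^\Lambda,e^\Lambda]$, choose one uniformly. Its preimage under $x\mapsto v\cdot x$ is a *slice* $S$.
3. Run Proposition 4 with $\nu$ equal to the law of $x$ given $x\in S$ and $y=c$, obtaining $e$.
4. Replace $v$ by $v+\rho\hat\theta e$.

Return one of the $N+1$ iterates uniformly at random.

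In step 3, samples from $\nu$ are obtained by rejection. We cap the number of draws at $\exp(\Lambda^{O(1)})$, and use an arbitrary $e$ if there are too few samples. Call a pair $(S,c)$ *substantial* if $\mu_c(S)\ge e^{-7\Lambda}$. For such a pair, $\nu$ is dense, and the cap can be chosen to suffice with probability at least $1/2$.

Consider an iterate $v$ with $\theta:=|w-v|\le1$. There are three cases.

**Case 1: $\theta\le e^{-4\Lambda}$.** Take $b=t$. By (F2) and Chebyshev's inequality, the halfspaces $H$ and $\{v\cdot x>t\}$ disagree with probability at most
$$\Pr(|w\cdot x-t|\le\sqrt\theta)+\Pr(|(w-v)\cdot x|>\sqrt\theta)\le2\sqrt\theta+3\theta\le\xi .$$
So $v$ is good.

In the remaining cases $\theta>e^{-4\Lambda}$. Put $u=(w-v)/\theta$, and consider the available choice $\hat\theta\in(\theta/2,\theta]$. It produces at most $e^{6\Lambda}$ slices.

**Case 2: $s_u$ is nearly normal for every substantial pair.** Define
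$$z(x)=\frac{t-v\cdot x-\theta m_u}{\theta\sigma_u},\qquad b=t-\theta m_u-\theta\sigma_uG .$$
Then $H=\{x:s_u(x)>z(x)\}$, and $\Pr_b(v\cdot x>b)=\bar\Phi(z(x))$.

Fix a substantial pair $(S,c)$, with conditional law $\nu$. On $S$, the function $z$ takes values in an interval $[z_0,z_1]$ of length at most $h$. Therefore
$$\nu(s_u>z_1)\le\nu(H)\le\nu(s_u>z_0).$$
Applying Lemma 1 at both endpoints gives, for every $x\in S$,
$$|\nu(H)-\bar\Phi(z(x))|\le\bar\Phi(|z(x)|)/\Lambda+e^{-\Lambda}. \tag{8}$$

For each $c$, the slices that are not substantial have total $\mu_c$-mass at most $e^{-\Lambda}$. Since $|v|\le2$, the mass outside all slices is at most $12e^{-2\Lambda}\le e^{-\Lambda}$. Put
$$P=\mathbb E_b\,\mu_c(v\cdot x>b)=\int\bar\Phi(z(x))\,d\mu_c,\qquad P'=\mu_c(\mathbb R^d)-P,$$
and let $\Delta=|P-\mu_c(H)|$. Integrate (8) against $\mu_c$ over each substantial slice, and sum. Since $\bar\Phi(|z|)=\min\{\bar\Phi(z),\Phi(z)\}$, we get
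$$\Delta\le\min\{P,P'\}/\Lambda+3e^{-\Lambda}.$$
Also $\min\{P,P'\}\le\min\{\mu_c(H),\mu_c(\mathbb R^d\setminus H)\}+\Delta$. Hence
$$\Delta\le\frac2\Lambda\min\{\mu_c(H),\mu_c(\mathbb R^d\setminus H)\}+6e^{-\Lambda}.$$
The same $b$ serves both labels, so $v$ is good.

**Case 3: $s_u$ is not nearly normal for some substantial pair.** With probability at least $p_0=\exp(-\Lambda^{O(1)})$, the algorithm chooses this $\hat\theta$ and this pair, and obtains $e\cdot u\ge\rho$. The next iterate $v'$ then satisfies
$$|w-v'|^2\le\theta^2-2\rho^2\theta\hat\theta+\rho^2\hat\theta^2\le(1-\rho^2/2)\,\theta^2 .$$

**Conclusion.** Initially $\theta=1$. From any iterate that has $\theta\le1$ and is not good, the contraction of Case 3 occurs with conditional probability at least $p_0$. After $N$ consecutive contractions we are in Case 1. So some iterate is good with probability at least $p_0^N$, and the output is good with probability at least $p_0^N/(N+1)=\exp(-\Lambda^{O(1)})$. ∎

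### Proof of Proposition 6

We maintain the uncovered region $R$, which is initially $\mathbb R^d$. In each round, give the label $0$ to examples outside $R$. Then $\mu_c(H)=\Pr(x\in H\cap R,\ y=c)$, while the law of $x$ remains $D$. Define
$$\mathrm{gain}(H,c)=\mu_c(H)-\mu_{-c}(H)/\varepsilon .$$
Each round has three steps.

1. Run Theorem 5 independently $\lceil Q\log(100/\zeta)\rceil$ times, with $\gamma=1/2$ and $\xi=\zeta/4$.
2. Draw $\mathrm{poly}(d/(\varepsilon\zeta))$ fresh examples. By uniform convergence, the empirical gains of all rules are within $\zeta$ of their true gains, except with probability $\zeta/100$.
3. By sorting, maximize the empirical gain of $(\{v\cdot x>b\},c)$ over the returned vectors $v$, all thresholds $b$, and $c\in\mathcal Y$. If the maximum is below $2\zeta$, stop. Otherwise append this rule and remove its halfspace from $R$.

We also stop if appending would give more than $1/\zeta$ rules. So there are at most $2/\zeta$ rounds.

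Suppose that $R$ has a witness $(H,c)$, and fix one before the round begins. Except with probability $\zeta/100$, some returned $v$ satisfies (1) for $H$. For this $v$,
$$\mathbb E_b\,\mathrm{gain}(\{v\cdot x>b\},c)\ge\frac{4\tau}\varepsilon-\xi-\frac{\frac32\tau+\xi}\varepsilon\ge\frac{2\zeta}{\varepsilon}\ge4\zeta .$$
Some fixed threshold therefore has true gain at least $4\zeta$, and empirical gain at least $3\zeta$.

With probability at least $19/20$, none of the exceptional events occurs. Every appended rule then has true gain at least $\zeta$, so
$$\mu_c(H)\ge\zeta\qquad\text{and}\qquad\mu_{-c}(H)\le\varepsilon\mu_c(H).$$
The regions removed in different rounds are disjoint. The first inequality shows that the cap on the number of rules is never invoked, so the algorithm stops only when there is no witness. Summing the second inequality over the rounds bounds the error on the covered region by $\varepsilon$. ∎

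### Proof of Theorem 7

Let $q=20k/\varepsilon$ and $\zeta=q^{-(r+1)}$. Run Proposition 6 with parameters $\varepsilon/2$ and $\zeta$, allowing both labels. Give an arbitrary default label to the uncovered region. It suffices to show that every region $R$ with $D(R)\ge\varepsilon/2$ has a witness.

For $0\le i\le r$, let $\tau_i$ be $\zeta$ plus the mass of the points of $R$ whose first applicable rule in $f$ lies in one of the first $i$ blocks. Then $\tau_0=\zeta$ and $\tau_r\ge\varepsilon/2\ge q^r\zeta$. So $\tau_i\ge q\tau_{i-1}$ for some $i$. Put $\tau=\tau_{i-1}\ge\zeta$.

Some rule $(H,c)$ of block $i$ is the first applicable rule on a part of $R$ of mass at least $(q-1)\tau/k$. Since $\Pr(f(x)\ne y)\le\zeta\le\tau$,
$$\Pr(x\in H\cap R,\ y=c)\ge\Big(\frac{q-1}k-1\Big)\tau\ge\frac{8\tau}{\varepsilon/2}.$$
If $x\in H$ and $f(x)\ne c$, then a rule in an earlier block applies to $x$. Therefore
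$$\Pr(x\in H\cap R,\ y=-c)\le(\tau-\zeta)+\zeta=\tau .$$
So $(H,c)$ is a witness.

The final uncovered region thus has mass less than $\varepsilon/2$, and the total error is at most $\varepsilon$. The time bound follows from $\log(1/\zeta)=O(r\log(2k/\varepsilon))$. Including the normalization of $D$, the success probability is at least $9/10$. ∎

### Proof of Theorem 8

Run Proposition 6 with $\mathcal Y=\{+1\}$ and $\zeta=\varepsilon^2/(8k)$, and let $\hat U$ be the covered region. Item 1 of the proposition is the false positive bound.

Suppose that $\Pr(x\in U\setminus\hat U)>\varepsilon$ for some admissible $U$. Then one of its halfspaces $H$ meets the uncovered region in mass at least $\varepsilon/k=8\zeta/\varepsilon$. Almost every example in $H$ is positive. So $(H,+1)$ is a witness with $\tau=\zeta$, contradicting item 2. ∎

### Proof of Proposition 9

The theorem of Hobby and Rice (1965) says that any $r-1$ integrable functions on an interval are orthogonal to a common $\pm1$-valued function with at most $r-1$ sign changes. After the change of variables $t\mapsto\Phi(t)$, it gives $F:\mathbb R\to\{\pm1\}$ with at most $r-1$ sign changes and $\mathbb E[F(G)G^j]=0$ for $0\le j\le r-2$.

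For a unit vector $u$, the function $F(u\cdot x)$ is a linear decision list of length at most $r$: test the thresholds in decreasing order. The Hermite expansion of $F$ gives
$$|\mathbb E[F(u\cdot x)F(u'\cdot x)]|\le|u\cdot u'|^{r-1}.$$
Random choice yields $e^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. The class therefore contains $J=\lfloor d^{(r-1)/4}\rfloor$ functions with pairwise correlations at most $1/J$ in absolute value. Learning such a class to error $1/4$ needs $J^{\Omega(1)}$ queries or tolerance $J^{-\Omega(1)}$ (Blum et al., 1994). ∎
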